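\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Graph-Based Product Form via Closed Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Comte and Grosof characterized the pairs of states of a Markov chain that are in
S-product-form, a relation between two stationary probabilities that is dictated
by the transition graph alone. Such a relation exists exactly when the two states
are the sources of a cut, and exactly when they have no joint ancestor. We give a
short proof of this theorem. The relation is linear in the stationary flow, and
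adding a closed walk to a stationary flow gives the flow of another chain on the
same graph. Hence the relation holds on every closed walk, and this determines
the cut and the factors at once. The proof covers every finite or countably
infinite strongly connected graph, in discrete or continuous time, with the
relation required for all recurrent choices of rates. Recurrence is automatic on
finite graphs. On infinite graphs, an example shows that the theorem fails if
arbitrary stationary measures of transient chains are allowed.
\end{abstract}

\section{Introduction}

Many queueing models are tractable because their stationary probabilities can be
written as products of simple factors~\cite{Jackson,Kelly}. Usually this requires
the transition rates to satisfy special identities. Comte and Grosof~\cite{CG}
asked when it follows from the transition graph alone, as it does for a
birth-and-death process. The basic notion of their theory is
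\emph{S-product-form}: states $i$ and $j$ satisfy
$\pi_i f_{i,j}=\pi_j f_{j,i}$ whatever the rates, where $f_{i,j}$ is the total
rate of a fixed set of edges leaving $i$, and $f_{j,i}$ that of a fixed set of
edges leaving $j$. Their main theorem~\cite[Theorem~2]{CG} shows that this is
equivalent to each of two properties of the graph.
\begin{itemize}
\item \emph{A single-sourced cut.} The states can be split into two parts, one of
which can be left only from $i$ and the other only from $j$.
\item \emph{Joint-ancestor freeness.} No state can both reach $i$ while avoiding
$j$ and reach $j$ while avoiding $i$.
\end{itemize}

The difficult part is to show that these properties are necessary. It appears to
call for control over the way $\pi$ depends on the rates $q$, which is nonlinear.
We avoid this by choosing the flow $\pi_u q_{u,v}$ first and reading $\pi$ and $q$
off from it. In terms of the flow, both the balance equations and the
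product-form relation are linear. Necessity then follows from one subtraction and
a potential function on the graph.

\subsection{Contributions}

In Section~\ref{sec:main} we prove the theorem of Comte and Grosof, including the
formula for the factors, for all countable strongly connected graphs. Loops and
infinite degrees are allowed, and no result of~\cite{CG} is used. The new part is
Section~\ref{sec:necessity}, which proves necessity without solving for any
stationary distribution and shows at the same time that the factors are unique.

On infinite graphs one has to say which rates are meant. We prove necessity from
positive-recurrent discrete-time chains alone. We prove sufficiency for all
recurrent chains, and also for transient chains with finite flow inside one part
of the cut. A remark in~\cite[Section~2.2]{CG} extends the theorem to all
stationary measures. We do not prove that extension, because it is false
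(Example~\ref{ex:Z}).

Appendix~\ref{app}, which the main proof does not use, gives a short proof of the
intermediate statement from which necessity is deduced in~\cite{CG}.

\subsection{Prior work}

\paragraph*{The original proof}
The only earlier proof that we know of is that of~\cite{CG}. There, necessity
takes six steps~\cite[Section~3.5]{CG}. A joint ancestor $k$ with disjoint paths
to $i$ and $j$ is selected, and the chain observed on $\{i,j,k\}$ is solved. A
positive-recurrent chain is built with the Foster--Lyapunov criterion and then
biased along each of the two paths. Positive recurrence is checked again, and the
two resulting values of $\pi_i/\pi_j$ are separated by estimates on the
probabilities of these paths. Section~\ref{sec:necessity} replaces all of this.
For the two easy implications we follow~\cite{CG}, which takes the cut equation
from Kelly~\cite[Lemma~1.4]{Kelly}.

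\paragraph*{Flows and cycles}
Building a Markov chain from a divergence-free flow is a standard device; see for
instance~\cite[Section~3.2.1]{DeCarlo}. The representation of stationary flows by
cycles is treated at length by Kalpazidou~\cite{Kalpazidou}. Bertini, Faggionato,
and Gabrielli~\cite[Lemma~4.1]{BFG} show that every summable divergence-free flow
on a countable graph is a superposition of cycles. For necessity we need only the
obvious converse, that a superposition of closed walks is divergence-free.

\paragraph*{Potentials}
Edge weights that sum to zero around every closed walk are differences of a
potential. This classical fact expresses the orthogonality of cuts and
flows~\cite[Chapter~14]{GR}; see~\cite{CGL} for directed graphs. Its
multiplicative form underlies Kolmogorov's criterion for
reversibility~\cite{Kelly}. Our contribution is to notice that these two standard
tools together give the theorem.

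\section{Model and definitions}

The notions of S-product-form, sourced cut, and joint ancestor below are those
of~\cite{CG}.

\subsection{Graphs and walks}

Throughout, $G=(V,E)$ is a strongly connected directed graph with $V$ finite or
countably infinite, and $i,j$ are two distinct nodes. We write
$N_u=\{v:(u,v)\in E\}$. A \emph{walk} is a finite sequence of nodes
$v_0,\dots,v_n$, with $n\ge0$, in which each $(v_{t-1},v_t)$ is an edge. It is
\emph{closed} if $v_0=v_n$, and it is a \emph{path} if its nodes are distinct.
For a walk $C$, let $C(e)$ be the number of times $C$ traverses the edge $e$. For
a function $\psi\colon E\to[0,\infty)$ and a set $F\subseteq V\times V$, let
$\psi(F)=\sum_{e\in F\cap E}\psi(e)$.

\subsection{Markov chains and S-product-form}

An \emph{instance} on $G$ consists of rates $q_{u,v}>0$ for $(u,v)\in E$, with
$q_u=\sum_{v\in N_u}q_{u,v}<\infty$, together with a stationary measure
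$\pi\in(0,\infty)^V$. Its \emph{flow} is $\varphi(u,v)=\pi_uq_{u,v}$, and
stationarity means that
\begin{equation}\label{eq:balance}
\varphi(\{u\}\times V)=\varphi(V\times\{u\})\qquad\text{for each }u\in V.
\end{equation}
The instance is \emph{recurrent} if the jump chain, with transition probabilities
$q_{u,v}/q_u$, is recurrent, and \emph{transient} otherwise. If $V$ is finite,
every instance is recurrent. We speak of a \emph{positive-recurrent DTMC}
(discrete-time Markov chain) when $q_u=1$ for all $u$ and $\sum_u\pi_u<\infty$.
The name is justified because an irreducible discrete-time chain is positive
recurrent if and only if it has a stationary
distribution~\cite[Theorem~1.7.7]{Norris}.

\begin{definition}\label{def:S}
Nodes $i$ and $j$ are in \emph{S-product-form} if there are sets $S\subseteq N_i$
and $T\subseteq N_j$, not both empty, such that every recurrent instance satisfies
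\begin{equation}\label{eq:S}
\pi_if_{i,j}=\pi_jf_{j,i},\qquad\text{where}\quad
f_{i,j}=\sum_{k\in S}q_{i,k},\quad f_{j,i}=\sum_{k\in T}q_{j,k}.
\end{equation}
\end{definition}

The condition on $S$ and $T$, implicit in~\cite{CG}, excludes the identity $0=0$.
Since \eqref{eq:S} is homogeneous in $\pi$, normalization plays no role.

\subsection{Cuts}

A \emph{cut} $(X,Y)$ is a partition of $V$ into two nonempty sets. By strong
connectivity, there are edges from $X$ to $Y$ and edges from $Y$ to $X$. The cut
is \emph{$i,j$-sourced} if all the former leave $i$ and all the latter leave $j$.
The following cut equation is classical.

\begin{lemma}\label{lem:cut}
Let $(X,Y)$ be a cut and $\varphi$ the flow of an instance. If
$\varphi(X\times X)$ or $\varphi(Y\times Y)$ is finite, or if the instance is
recurrent, then $\varphi(X\times Y)=\varphi(Y\times X)$.
\end{lemma}

\begin{proof}
If $\varphi(X\times X)<\infty$, sum \eqref{eq:balance} over $u\in X$ and cancel
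$\varphi(X\times X)$ from both sides. The same works for $Y$. This already covers
finite graphs and positive-recurrent DTMCs.

In the general recurrent case, fix a node $r$ and let $C$ be the closed walk
traced by the jump chain from $r$ until its first return to $r$. The measure
$m_u=\pi_uq_u$ is stationary for the jump chain. For an irreducible recurrent
chain, this implies that $m_u/m_r$ is the expected number of visits to $u$ before
the return, counting time zero~\cite[Theorems~1.7.5 and~1.7.6]{Norris}. By the
Markov property, $\varphi(e)=m_r\,\mathbb E[C(e)]$ for each edge $e$. Finally,
$C(X\times Y)=C(Y\times X)$ because $C$ is closed.
\end{proof}

\subsection{Joint ancestors}

Define
\begin{align*}
A&=\{u\in V:\text{some path from $u$ to $i$ does not visit $j$}\},\\
B&=\{u\in V:\text{some path from $u$ to $j$ does not visit $i$}\}.
\end{align*}
These sets are denoted by $A_i(G{\setminus}j)$ and $A_j(G{\setminus}i)$
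in~\cite{CG}. Replacing paths by walks does not change them. A \emph{joint
ancestor} is a node of $A\cap B$, and $i$ and $j$ are \emph{joint-ancestor free}
if there is none. We always have
\begin{equation}\label{eq:cover}
i\in A\setminus B,\qquad j\in B\setminus A,\qquad A\cup B=V.
\end{equation}
For the last equality, follow a path from a given node to $i$ and stop at its
first node in $\{i,j\}$.

\section{S-product-form, cuts, and closed walks}\label{sec:main}

\subsection{Main theorem}

\begin{theorem}[Comte and Grosof~\cite{CG}]\label{thm:main}
For distinct nodes $i$ and $j$ of a finite or countably infinite strongly
connected graph, the following are equivalent.
\begin{enumerate}
\item[(i)] $i$ and $j$ are in S-product-form, in the sense of
Definition~\ref{def:S}.
\item[(ii)] The graph has an $i,j$-sourced cut.
\item[(iii)] $i$ and $j$ are joint-ancestor free.
\end{enumerate}
When they hold, the factors are uniquely determined and equal
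\begin{equation}\label{eq:factors}
f_{i,j}=\sum_{k\in N_i\cap B}q_{i,k},\qquad
f_{j,i}=\sum_{k\in N_j\cap A}q_{j,k}.
\end{equation}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:suff} gives (ii)$\Rightarrow$(i), and Lemma~\ref{lem:jaf} gives
(iii)$\Rightarrow$(ii). Proposition~\ref{prop:nec} gives (i)$\Rightarrow$(iii)
together with \eqref{eq:factors}.
\end{proof}

\begin{remark}
Proposition~\ref{prop:nec} assumes \eqref{eq:S} only for positive-recurrent
DTMCs. The theorem therefore also holds if Definition~\ref{def:S} ranges only
over the positive-recurrent chains, or only over the recurrent ones, in either
discrete or continuous time. In the other direction, Lemmas~\ref{lem:suff}
and~\ref{lem:jaf} show that under (iii), relation \eqref{eq:S} with the factors
\eqref{eq:factors} extends to every transient instance in which
$\varphi(A\times A)$ or $\varphi(B\times B)$ is finite. This includes all
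instances when $A$ or $B$ is finite.
\end{remark}

\subsection{Two examples}

The first example previews the proof of necessity. The second shows that some
restriction on transient instances is unavoidable.

\begin{example}[Two-way triangle]
Let $V=\{i,j,k\}$, with an edge in each direction between any two nodes, so that
$k$ is a joint ancestor. Lemma~\ref{lem:closed} below says that if \eqref{eq:S}
holds for all positive-recurrent DTMCs, then each closed walk uses
$\{i\}\times S$ as often as $\{j\}\times T$. The walks $i,k,i$ and $j,k,j$ give
$k\notin S$ and $k\notin T$. The walks $i,j,k,i$ and $j,i,k,j$ then give
$j\notin S$ and $i\notin T$. Thus $S=T=\emptyset$, and $i$ and $j$ are not in
S-product-form.
\end{example}

\begin{example}[Biased walk on $\mathbb Z$]\label{ex:Z}
Let $V=\mathbb Z$ with edges $(n,n\pm1)$. Nodes $0$ and $1$ are joint-ancestor
free, and by Theorem~\ref{thm:main} the only possible relation between them is
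$\pi_0q_{0,1}=\pi_1q_{1,0}$. It fails for the familiar transient instance
$q_{n,n+1}=\frac23$, $q_{n,n-1}=\frac13$, $\pi\equiv1$. So (ii)$\Rightarrow$(i)
would be false if Definition~\ref{def:S} ranged over all instances. The
implications (i)$\Rightarrow$(iii) and (ii)$\Leftrightarrow$(iii) would remain
true.
\end{example}

\subsection{A single-sourced cut yields S-product-form}

\begin{lemma}\label{lem:suff}
Let $(X,Y)$ be an $i,j$-sourced cut. Then $S=N_i\cap Y$ and $T=N_j\cap X$ are
nonempty, and \eqref{eq:S} holds for every instance covered by
Lemma~\ref{lem:cut}.
\end{lemma}

\begin{proof}
The edges from $X$ to $Y$ form the set $\{i\}\times S$, and those from $Y$ to $X$
form the set $\{j\}\times T$. So \eqref{eq:S} is the equation of
Lemma~\ref{lem:cut}.
\end{proof}

\subsection{Joint-ancestor freeness yields a single-sourced cut}

\begin{lemma}\label{lem:jaf}
If $A\cap B=\emptyset$, then $(A,B)$ is an $i,j$-sourced cut.
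\end{lemma}

\begin{proof}
By \eqref{eq:cover}, $(A,B)$ is a cut. If $(u,v)$ is an edge with $v\in B$ and
$u\ne i$, then $u$ reaches $j$ through $v$ without visiting $i$, so $u\in B$.
Hence every edge from $A$ to $B$ leaves $i$. Symmetrically, every edge from $B$
to $A$ leaves $j$.
\end{proof}

\subsection{S-product-form rules out joint ancestors}\label{sec:necessity}

We first transfer linear identities from chains to closed walks. Given
$w\colon E\to\mathbb R$, the \emph{weight} of a walk $C$ is $\sum_e w(e)C(e)$.

\begin{lemma}\label{lem:closed}
Let $w\colon E\to\mathbb R$ be bounded. If $\sum_ew(e)\varphi(e)=0$ for the flow
$\varphi$ of every positive-recurrent DTMC on $G$, then every closed walk has
weight zero.
\end{lemma}

\begin{proof}
Any summable function $\varphi\colon E\to(0,\infty)$ satisfying
\eqref{eq:balance} is the flow of a positive-recurrent DTMC, namely
\[
\pi_u=\varphi(\{u\}\times V),\qquad q_{u,v}=\varphi(u,v)/\pi_u .
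\]
Such a function exists. Indeed, list the edges as $e_1,e_2,\dots$, choose a
closed walk $C_n$ through $e_n$, and put
$\varphi=\sum_n2^{-n}C_n/C_n(E)$. This function is positive and summable, and it
satisfies \eqref{eq:balance} because every closed walk does. For any closed walk
$C$, the function $\varphi+C$ has the same three properties. Apply the hypothesis
to $\varphi+C$ and to $\varphi$, and subtract.
\end{proof}

\begin{proposition}\label{prop:nec}
Let $S\subseteq N_i$ and $T\subseteq N_j$ be not both empty, and suppose that
\eqref{eq:S} holds for every positive-recurrent DTMC on $G$. Then
$A\cap B=\emptyset$, $S=N_i\cap B$, and $T=N_j\cap A$.
\end{proposition}

\begin{proof}
Let $w$ equal $1$ on $\{i\}\times S$, $-1$ on $\{j\}\times T$, and $0$ elsewhere.
Then \eqref{eq:S} reads $\sum_ew(e)\varphi(e)=0$, so closed walks have weight
zero by Lemma~\ref{lem:closed}. All walks from a node $u$ to $j$ thus have the
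same weight $g(u)$, because one path from $j$ to $u$ closes them all. In
particular $g(j)=0$, and
\[
w(u,v)=g(u)-g(v)\qquad\text{for each }(u,v)\in E.
\]
A path that ends at one of $i,j$ and avoids the other has no edge leaving $i$ or
$j$, so $g$ is constant along it. Therefore
\[
g=g(i)\ \text{ on }A,\qquad g=0\ \text{ on }B.
\]
Since $A\cup B=V$ and $w$ is not identically zero, we must have $g(i)\ne0$. Hence
$A\cap B=\emptyset$. Moreover, $w$ is nonzero exactly on the edges that cross
$(A,B)$, which gives $S=N_i\cap B$ and $T=N_j\cap A$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\appendix

\section{Dependence on the rates out of a joint ancestor}\label{app}

Comte and Grosof deduce necessity from the following
statement~\cite[Section~3.5]{CG}. Our proof of Theorem~\ref{thm:main} bypasses it,
but it has its own interest. We keep their idea of changing the rates out of one
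joint ancestor, and we replace their estimates by an identity for hitting
probabilities.

\begin{proposition}
If $A\cap B\neq\emptyset$, there are a node $k\in A\cap B$ and positive-recurrent
DTMCs $(q,\pi)$ and $(q',\pi')$ on $G$ such that $q$ and $q'$ differ only on
edges leaving $k$, and $\pi_i/\pi_j\ne\pi'_i/\pi'_j$.
\end{proposition}

\begin{proof}
Let $(q,\pi)$ be the chain built in the proof of Lemma~\ref{lem:closed}, and let
$h(u)$ be the probability that it visits $i$ before $j$ when started at $u$. Take
a path from a joint ancestor to $i$ that avoids $j$. It stays in $A$, starts in
$B$, and ends outside $B$, so it has an edge $(k,\ell)$ with $k\in A\cap B$ and
$\ell\notin B$. Then $k\notin\{i,j\}$ by \eqref{eq:cover}, and $h(k)<1$ because
$k\in B$. From $\ell$ the chain almost surely reaches $j$, and it can do so only
through $i$, so $h(\ell)=1$.

Set $q'_{k,v}=\frac12q_{k,v}+\frac12\mathbf 1[v=\ell]$, and leave the other rows
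of $q$ unchanged. As $q'_{k,v}\le q_{k,v}/q_{k,\ell}$ for all $v$, the mean return
time to $k$ grows by a factor of at most $1/q_{k,\ell}$. Thus $q'$ is positive
recurrent; let $\pi'$ be its stationary distribution.

View $q$ and $q'$ as matrices. The function $d=qh-h$ vanishes outside $\{i,j\}$
by the Markov property. The function $q'h-h$ agrees with $d$ except at $k$, where
it equals $\frac12(1-h(k))>0$. Since $h$ is bounded, stationarity gives
$\pi(qh-h)=0$ and $\pi'(q'h-h)=0$, so that
\[
\pi_id(i)+\pi_jd(j)=0,\qquad \pi'_id(i)+\pi'_jd(j)<0.
\]
Hence $(\pi_i,\pi_j)$ and $(\pi'_i,\pi'_j)$ are not proportional.
\end{proof}

\end{document}
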